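# Hierarchical sparse recovery under arbitrary mixing matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical measurement operator encodes the blocks of a signal separately and superposes them through a mixing matrix. Existing guarantees for efficient recovery need this matrix to be random or nearly isometric on sparse vectors. We show that, for a fixed signal and random block operators, the number of measurements is governed by the ranks of its submatrices, while their conditioning enters only through a logarithm. If any $(1+\varepsilon)s$ columns are linearly independent, a polynomial-time algorithm locates the $s$ active blocks from a number of snapshots that is polylogarithmic in the number of blocks and in a condition number. More generally, for every mixing matrix we determine, up to logarithmic factors, how many rows the block operators need, and we attain this number in polynomial time. The algorithm alternates between energy measurements and a regularized Lewis position of the mixing matrix.

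**Keywords:** hierarchically sparse signals, multiple measurement vectors, ill-conditioned dictionaries, activity detection, Lewis weights

## 1. Introduction

### 1.1 Hierarchically sparse signals

Compressed sensing recovers sparse vectors from few linear measurements [4]. Many signals are sparse on two levels: few of their blocks are in use, and each of these has few non-zero entries [3]. Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$.

**Definition 1.** A vector $x=(x_1,\dots,x_N)\in(\mathbb K^n)^N$ is *$(s,\sigma)$-sparse* if the set $S=\{i:x_i\ne0\}$ of active blocks has at most $s$ elements and every $x_i$ has at most $\sigma$ non-zero entries.

### 1.2 Grouped random access over a given channel

In the scheme of Groß, Flinth, Roth, Eisert and Wunder [1], the block $x_i$ records the activity in the $i$-th group of users, and $B_i\in\mathbb K^{m\times n}$ holds the pilots of that group. The base station observes $m$ *snapshots*

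$$y_\ell=\sum_{i=1}^N(B_ix_i)_\ell\,a_i+\zeta_\ell\in\mathbb K^M,\qquad \ell=1,\dots,m,\tag{1}$$

where $\zeta_\ell$ is noise. When the $M$ coordinates are antennas, $a_i$ is the channel of group $i$ [2]. The designer then chooses the pilots but has no control over the $a_i$. Nearby groups may have almost parallel channels.

### 1.3 Hierarchical measurement operators

**Definition 2** ([1]). The *hierarchical measurement operator* with mixing matrix $A=[a_1,\dots,a_N]$ and block operators $B_i$ is $H(x)=\sum_i a_i\otimes B_ix_i$.

The guarantees in [1, 2] rest on the hierarchical restricted isometry property (HiRIP). The first requires $A$ to have the restricted isometry property (RIP) of order $s$. The second trades rows of $A$ for rows of the $B_i$. For Gaussian $A$ and independent random pilots it allows $M<s$, provided $Mm\gtrsim s^2\sigma$ up to logarithms. Related results for fusion frames also use random mixing [5].

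We ask what an efficient decoder needs from $A$. The answer is that it needs little more than what a dimension count demands.

The closest earlier work concerns joint sparse recovery, that is, finding $S$ from (1) without using the $B_i$. With $m\ge s$ noiseless snapshots, MUSIC succeeds whenever any $s+1$ columns of $A$ are independent [6]. For $m\ll s$, the guarantees we know for efficient methods assume incoherence, a form of the RIP, or a random $A$ [7–11]. The guarantees in [12] concern the global maximizer of a non-convex likelihood.

For a single snapshot and worst-case amplitudes, ill-conditioning is a computational obstacle [13], and fixed preconditioners do not remove it [14]. Positive results exist for special covariance structures [15] and for random supports [16]. Here both $A$ and the support are arbitrary. Only the pilots and the noise are random.

Section 2 states the results and Section 3 gives the algorithm. All proofs are in Section 5.

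## 2. Recovery properties under arbitrary mixing

We use the following model throughout.

* The matrix $A$ is known and has $N\ge2$ non-zero columns of norm at most one.
* The signal $x$ is fixed and $(s,\sigma)$-sparse, with $1\le s\le N$, $1\le\sigma\le n$ and $\|x_i\|\le R$.
* All rows of all $B_i$ are independent. They are either standard Gaussian vectors, or uniformly chosen rows of the unnormalized Fourier matrix multiplied by random signs. Up to scaling, the latter is the ensemble of [1]. Put $\beta=3$ in the first case and $\beta=\max(3,\sigma)$ in the second.
* The noise entries are i.i.d. centred Gaussians, independent of the pilots, with variance $\tau_*^2\le\tau^2$. Here $0<\tau\le R$. If there is no noise, $\tau$ is a free accuracy parameter.

The decoder knows the parameters appearing in the statements. We fix a failure probability $\eta\le1/2$ and write

$$L=\log(eNR/\tau),\qquad \gamma_r(A)=\min_{|J|=r}\ \min_{\|z\|=1}\|A_Jz\|\quad(r\le N).$$

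Thus $\gamma_r(A)>0$ means that any $r$ columns are independent. The symbols $\lesssim,\gtrsim$ hide absolute constants.

Our first result makes no further assumption on $A$.

**Theorem 2.1.** *Let $0<\varepsilon\le1$ and*

$$m\gtrsim \beta\,\varepsilon^{-4}L\log^3\frac{NL}{\varepsilon\eta}.\tag{2}$$

*There is a polynomial-time algorithm, using $A$ and the snapshots but not the $B_i$, for which the following holds with probability at least $1-\eta$.*

*(a) It returns a matrix $0\prec Q\preceq I$ with*

$$\operatorname{tr}(I-Q)\le(1+\varepsilon/2)s,\qquad \|x_i\|^2\,a_i^*Qa_i\le 14\tau^2/\varepsilon\quad\text{for all }i.$$

*(b) If $\gamma_r(A)\ge\gamma>0$ for some $r\ge(1+\varepsilon)s$, it also returns a list of $r$ blocks containing every $i$ with $\|x_i\|\ge 8\tau/(\varepsilon\gamma)$.*

**Remark 1.** Take $\varepsilon=1$ and apply $I-Q$ to a new snapshot. By (a), the result differs from the noiseless snapshot by a mean squared error of at most

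$$\sum_i\|x_i\|^2a_i^*Q^2a_i+\tau^2\operatorname{tr}\big((I-Q)^2\big)\le16s\tau^2 .$$

An oracle projecting onto the span of $s$ independent active columns has error $s\tau^2$ at noise level $\tau$. We therefore obtain the oracle rate for every dictionary.

Once the active blocks are listed, they can be separated and decoded one at a time. Let $m_{\rm RIP}\ge2\log(4N/\eta)$ be a number of rows for which all $N$ normalized block operators have RIP constant $\delta_{2\sigma}\le1/2$ with probability at least $1-\eta/4$. By [4, Chs. 9 and 12], we may take

* $m_{\rm RIP}\lesssim\sigma\log(en/\sigma)+\log(N/\eta)$ for Gaussian pilots,
* $m_{\rm RIP}\lesssim\sigma(\log^4(2n)+\log(N/\eta))$ for Fourier pilots.

**Corollary 2.2.** *Let $\gamma_r(A)\ge\gamma>0$ with $r\ge(1+\varepsilon)s$, and let every active block have norm at least $8\tau/(\varepsilon\gamma)$. Given $m_{\rm RIP}$ snapshots in addition to (2), a polynomial-time algorithm returns $\hat x$ with*

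$$\max_i\|\hat x_i-x_i\|\lesssim\tau/\gamma$$

*with probability at least $1-\eta$. In the noiseless model it returns $x$ exactly.*

Consider noiseless data and Gaussian pilots. Let $x_{\min}$ be a lower bound on the norms of the active blocks, choose $\tau=\varepsilon\gamma x_{\min}/8$, and put $\kappa=R/(\gamma x_{\min})$. For fixed $\varepsilon$ and $\eta$, exact recovery holds as soon as

$$m\gtrsim\sigma\log(en/\sigma)+\log(N\kappa)\,\log^3\!\big(N\log(eN\kappa)\big).$$

The RIP of the mixing matrix has thus been replaced by linear independence, at an additive cost that is essentially logarithmic in $\kappa$. This cost is small for every matrix after a tiny perturbation.

**Proposition 2.3.** *Let $A_0$ be any $M\times N$ matrix with columns of norm at most one, let $G$ be standard Gaussian, and let $0<\rho,\varepsilon\le1$. Let $A$ be $A_0+\rho G/\sqrt M$, scaled so that its longest column has norm one. If $M\ge(1+\varepsilon)r$, then with probability at least $1-\eta$,*

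$$\log\frac1{\gamma_r(A)}\lesssim\log\frac1\rho+\frac1\varepsilon\log\frac N\eta .$$

For instance, take any channel matrix perturbed by $\rho=N^{-100}$, and a noiseless signal of polynomial dynamic range. Then $(1+O(\varepsilon))s$ antennas and polylogarithmically many snapshots locate the active groups. MUSIC needs $s$ snapshots, and the RIP needs $M\gtrsim s\log(N/s)$.

### 2.1 Refining the result through block decoding

Corollary 2.2 needs $M>s$, which excludes the overloaded regime that motivates [1]. There the pilots must help to separate the groups. The following quantity measures how much help is needed.

**Definition 3.** For $0<\gamma\le\min_i\|a_i\|$, let $\operatorname{rk}_\gamma(A_J)$ be the number of singular values of $A_J$ that are at least $\gamma$. The *load* of $A$ is

$$\chi=\chi_{s,\gamma}(A)=\max_{1\le|J|\le s}\frac{|J|}{\operatorname{rk}_\gamma(A_J)}\in[1,s].$$

For small $\gamma$, the denominator is the ordinary rank, and the ratio is the one in Edmonds' matroid partition theorem [21]. A dimension count gives a necessary condition.

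**Proposition 2.4.** *Suppose $m<\sigma\chi$. There is an $(s,\sigma)$-sparse support such that, for any block operators whatsoever, some $x\ne0$ supported in it satisfies*

$$\|H(x)\|^2\le\gamma^2\sum_i\|B_ix_i\|^2.$$

*If $\operatorname{rk}_\gamma(A_J)=\operatorname{rank}A_J$ for all $|J|\le s$, one can take $H(x)=0$.*

In the latter case, even a decoder that knows the support cannot determine the signal. Our second main result meets this bound up to logarithms, in polynomial time and without knowledge of the support.

**Theorem 2.5.** *Put $\Lambda=\log(NnL/\eta)$. In each case below, a polynomial-time algorithm achieves the stated conclusion with probability at least $1-\eta$.*

*(a) For every $A$, if*

$$m\gtrsim\sigma\,\chi_{s,\gamma}(A)\,L\Lambda^4,$$

*then $\operatorname{supp}\hat x\subseteq\operatorname{supp}x$ and $\|\hat x-x\|\le(\sqrt{3s}/\gamma)^{1+\log_2s}\,\tau$.*

*(b) If $\gamma_r(A)\ge\gamma>0$ and*

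$$m\gtrsim\sigma(1+s/r)\,L\Lambda^3+m_{\rm RIP},$$

*then $\max_i\|\hat x_i-x_i\|\lesssim s\tau/\gamma^2$.*

For noiseless data, part (a) reaches accuracy $\delta\le R$ with $L\lesssim\log(R/\delta)+\log(2s)\log(N/\gamma)$. The support is found exactly once $\delta$ is below the smallest non-zero magnitude in $x$. Repeated or dependent columns of $A$ are allowed.

For the matrices of Proposition 2.3 with $M\le s$, part (b) applies with $r$ of order $M$. It then requires $Mm\gtrsim s\sigma$ up to logarithms, including at full activity $s=N$. Antennas and pilot length can thus be exchanged at the optimal rate.

**Remark 2.** These results lie outside the reach of the HiRIP. If $s>m/\sigma$ columns of $A$ are sufficiently close to parallel, Proposition 2.4 rules out a small HiRIP constant for every choice of block operators. On the other hand, the HiRIP gives guarantees for all signals at once, while ours hold for each fixed signal.

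## 3. The algorithm

The algorithm keeps an estimate $\hat x$ and bounds $v_1,\dots,v_N$, starting from $\hat x=0$ and $v_i=R^2$. Write $e=x-\hat x$. We call the state *sound* if

$$\operatorname{supp}\hat x\subseteq\operatorname{supp}x\qquad\text{and}\qquad\|e_i\|^2\le v_i\ \text{ for all }i.$$

The main routine has a slack $0<h\le1/8$, a gain $\alpha$, a floor $\omega$, a target dimension $D$ and a batch size $m_0$. With $p=h^{-1}\log(4N^2)$, define for $Q\succ0$

$$\Phi(v,Q)=\operatorname{tr}(Q-I)-\log\det Q+\frac1p\sum_{i=1}^N\Big(\frac{v_i\,a_i^*Qa_i}{\omega}\Big)^p.\tag{3}$$

**Routine SHRINK.** Repeat the following round.

1. Let $Q$ minimize $\Phi(v,\cdot)$. If $\operatorname{tr}(I-Q)\le D$, return.
2. Form the filters $u_i=Qa_i/(a_i^*Qa_i)$.
3. Take $m_0$ snapshots that have not been used before, and compute
$$z_{i\ell}=u_i^*\Big(y_\ell-\sum_k(B_k\hat x_k)_\ell\,a_k\Big),\qquad\hat\nu_i=\frac1{m_0}\sum_\ell|z_{i\ell}|^2 .$$
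4. For every $i$ with $\alpha\hat\nu_i<v_i$, set $v_i\leftarrow\alpha\hat\nu_i$ and $\hat x_i\leftarrow\hat x_i+\Delta_i$.

In *detection mode*, $\alpha=1/(1-h)$ and $\Delta_i=0$. The estimate stays zero, so the pilots are never used.

In *decoding mode*, the batch consists of an odd number $g$ of groups of size $q=\lceil192\sigma/\alpha\rceil$, where $\alpha\le1$. Let $\hat e_{ij}$ be the median of the $g$ group averages of $\overline{(B_i)_{\ell j}}\,z_{i\ell}$, taken separately in the real and imaginary parts. The $j$-th entry of $\Delta_i$ is $\hat e_{ij}$ if $|\hat e_{ij}|^2>48\hat\nu_i/q$, and zero otherwise.

Alternating between such filters and power estimates is familiar from the iterative adaptive approach [17] and from sparse Bayesian learning [18]. Iterative rescaling of an ill-conditioned design appears in [15]. The minimizer of (3) is a regularized version of Lewis' position [19, 20]. Our point is that this choice of $Q$ bounds the average interference of *every* set of $s$ blocks, whatever the geometry of $A$.

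**Remark 3.** Step 1 is a convex program. In all our calls, its minimizer lies in $e^{-2L}I\preceq Q\preceq I$, where the objective is $1$-strongly convex. It can therefore be computed to any polynomial number of digits in polynomial time. We give the analysis for the exact minimizer. An error $\delta$ in $Q$ leaves Lemma 5.3 intact and changes the normalized bound (6) by at most $e^{O(L)}\delta$, so finite precision affects only the constants.

## 4. Conclusion

With random pilots, efficient hierarchical recovery needs no isometry or incoherence property of the mixing matrix. The required pilot length is $\sigma$ times the load of that matrix, up to logarithms. For joint sparse recovery, nearly the rank condition of MUSIC suffices with polylogarithmically many snapshots.

The factor $L$ arises because each round uses fresh snapshots. When $\gamma_r(A)$ is exponentially small in $s$, Theorem 2.1 gives no gain over MUSIC. We do not know whether this factor can be removed, or whether the noise amplification in Theorem 2.5(a) is necessary.

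## 5. Proofs

### 5.1 The regularized Lewis position

The function $\Phi(v,\cdot)$ is strictly convex. It tends to infinity at the boundary of the positive definite cone and at infinity, so it has a unique minimizer $Q$. Write $\Phi(v)$ for the minimum, and put

$$\lambda_i=\frac{v_i\,a_i^*Qa_i}{\omega},\qquad c_i=\lambda_i^p\,a_i^*Qa_i,\qquad d=\operatorname{tr}(I-Q).$$

**Lemma 5.1.**

1. *$Q\preceq I$, $\lambda_i\le1$ for all $i$, and $d=\sum_i\lambda_i^p$.*
2. *$\sum_ic_i\,u_iu_i^*=Q-Q^2$.*
3. *If all $v_i\le R^2$ and $\omega\ge\tau^2/N$, then $d/p\le\Phi(v)\le2Ld$.*
4. *If $\operatorname{rk}_\gamma(A_J)>d$, then*
$$\min_{i\in J}v_i\le\frac{\omega|J|}{\gamma^2(\operatorname{rk}_\gamma(A_J)-d)}.$$

*Proof.* After rescaling $v$, we may take $\omega=1$. The gradient of (3) vanishes at $Q$, so

$$Q^{-1}-I=\sum_i\lambda_i^{p-1}v_i\,a_ia_i^*.\tag{4}$$

Hence $Q\preceq I$. Multiplying (4) by $Q^{1/2}$ on both sides writes $I-Q$ as a sum of positive semidefinite matrices of rank at most one, with traces $\lambda_i^p$. This gives claim 1. Multiplying (4) by $Q$ on both sides gives claim 2.

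For claim 3, the rescaled bounds satisfy $v_i\le NR^2/\tau^2$. By (4), each eigenvalue $\mu$ of $Q$ has $1\le1/\mu\le1+N^2R^2/\tau^2$. Since $-\mu\log\mu\le1-\mu$,

$$0\le\mu-1-\log\mu\le(1-\mu)\log(1/\mu)\le(2L-1)(1-\mu).$$

Sum over the eigenvalues and add $\frac1p\sum_i\lambda_i^p=d/p$.

For claim 4, there is an orthogonal projection $P$ of rank $\operatorname{rk}_\gamma(A_J)$ with $A_JA_J^*\succeq\gamma^2P$. Therefore

$$\sum_{i\in J}a_i^*Qa_i\ge\gamma^2\operatorname{tr}(QP)\ge\gamma^2(\operatorname{rk}_\gamma(A_J)-d).$$

The claim follows because $\sum_{i\in J}v_i\,a_i^*Qa_i=\sum_{i\in J}\lambda_i\le|J|$. ∎

### 5.2 Termination

In the analysis we allow an unlimited supply of snapshots and bound the number used.

Condition on the past at the start of a round. Then $e$ and the filters are fixed, and

$$z_{i\ell}=\sum_k(B_ke_k)_\ell\,u_i^*a_k+u_i^*\zeta_\ell$$

is i.i.d. over the snapshots of the new batch. Its summands are independent and centred, and the pilot rows are isotropic. Thus

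$$\mathbb E\,\hat\nu_i=\nu_i:=\sum_k\|e_k\|^2|u_i^*a_k|^2+\tau_*^2\|u_i\|^2\ \ge\ \|e_i\|^2,\tag{5}$$

where the inequality uses $u_i^*a_i=1$.

**Proposition 5.2.** *Let $\omega\ge\tau^2/N$ and $D\ge1/(4N)$. Start SHRINK in a sound state with all $v_i\le R^2$. Suppose that some $S'\subseteq S$ satisfies*

$$\alpha|S'|\le(1-3h)D,\qquad\alpha\Big(\tau^2+\sum_{k\in S\setminus S'}v_k\Big)\le h\,\omega .$$

*For $0<\eta'<1$, put*

$$T=\big\lceil2h^{-1}pL\log(8pLN^2/\eta')\big\rceil .$$

*With probability at least $1-\eta'$, the routine returns or reaches an unsound state after at most $T$ batches.*

*Proof.* Rescale the signal and the noise so that $\omega=1$. The $v_i$ never increase, so the hypothesis on $S'$ persists.

Consider a sound state with $d>D$. By (5) and Lemma 5.1(2),

$$\sum_ic_i\nu_i=\sum_{k\in S}\|e_k\|^2\,a_k^*(Q-Q^2)a_k+\tau_*^2\operatorname{tr}(Q-Q^2).$$

For $k\in S'$, the summand is at most $v_ka_k^*Qa_k=\lambda_k\le1$. For the other terms, use $a_k^*(Q-Q^2)a_k\le\operatorname{tr}(Q-Q^2)\le d$. This gives

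$$\alpha\sum_ic_i\nu_i\le\alpha|S'|+hd\le(1-2h)d.\tag{6}$$

On the other hand, the power mean inequality and $d\ge1/(4N)$ give

$$\sum_ic_iv_i=\sum_i\lambda_i^{p+1}\ge d\,(d/N)^{1/p}\ge e^{-h}d\ge(1-h)d.\tag{7}$$

Let $v_i'=\min(v_i,\alpha\hat\nu_i)$ be the new bounds. The old $Q$ is a competitor in the definition of $\Phi(v')$. Also $v_i^p-v_i'^p\ge v_i^{p-1}(v_i-v_i')\ge0$ and $\lambda_i\le1$. Hence

$$
\begin{aligned}
p\big(\Phi(v)-\Phi(v')\big)&\ge\sum_i(a_i^*Qa_i)^p(v_i^p-v_i'^p)\\
&\ge\sum_ic_i(v_i-v_i')\ \ge\ \sum_ic_i(v_i-\alpha\hat\nu_i).
\end{aligned}
$$

Take the conditional expectation and apply (6), (7) and Lemma 5.1(3):

$$\mathbb E\,\Phi(v')\le\Phi(v)-\frac{hd}{p}\le\Big(1-\frac h{2pL}\Big)\Phi(v).\tag{8}$$

Let $\Phi_t$ be the potential after $t$ batches. Let $E_t$ be the event that the states after $0,\dots,t$ batches are all sound and have $d>D$. Since $E_{t+1}\subseteq E_t$ and $\Phi\ge0$, inequality (8) yields

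$$\mathbb E[\Phi_T\mathbf 1_{E_T}]\le e^{-hT/(2pL)}\Phi_0 .$$

By Lemma 5.1, $\Phi_0\le2LN$, and $\Phi_T\ge1/(4Np)$ on $E_T$. Therefore $\mathbb P(E_T)\le8pLN^2e^{-hT/(2pL)}\le\eta'$. ∎

### 5.3 Soundness and the final step

**Lemma 5.3.** *Conditionally on the past, a round turns a sound state into an unsound one with probability at most $s\,e^{-h^2m_0/(2\beta)}$ in detection mode, and at most $N(n+1)e^{-g/8}$ in decoding mode.*

*Proof.* A pilot row $b$ and a $\sigma$-sparse vector $w$ satisfy

$$\mathbb E|b^Tw|^4\le\beta\|w\|^4,\qquad\mathbb E|b_j|^2|b^Tw|^2\le3\|w\|^2.\tag{9}$$

For Gaussian rows these are standard moment bounds. For Fourier rows they follow from isotropy, $|b_j|=1$ and $|b^Tw|^2\le\sigma\|w\|^2$.

Independent centred variables $Z_k$ obey

$$\mathbb E\Big|\sum_kZ_k\Big|^4\le\sum_k\mathbb E|Z_k|^4+3\sum_{k\ne l}\mathbb E|Z_k|^2\,\mathbb E|Z_l|^2 .$$

In a sound state every $e_k$ is $\sigma$-sparse, so $\mathbb E|z_{i\ell}|^4\le\beta\nu_i^2$. Chernoff's method, with $e^{-t}\le1-t+t^2/2$ for $t\ge0$, now gives

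$$\mathbb P\big(\hat\nu_i<(1-\theta)\nu_i\big)\le e^{-\theta^2m_0/(2\beta)},\qquad0<\theta<1.\tag{10}$$

*Detection mode.* Apply (10) with $\theta=h$ to each $i\in S$. Outside these events, $\alpha\hat\nu_i\ge\nu_i\ge\|e_i\|^2$ by (5). Inactive blocks have $e_i=0$, so the new state is sound.

*Decoding mode.* The variable $\overline{(B_i)_{\ell j}}\,z_{i\ell}$ has mean $e_{ij}$. By (9) and independence, its second moment is at most $3\nu_i$. By Chebyshev's inequality, a group average is within $(12\nu_i/q)^{1/2}$ of $e_{ij}$ with probability at least $3/4$. By Hoeffding's inequality, a majority of the groups are this close, except with probability $e^{-g/8}$. In that case $|\hat e_{ij}-e_{ij}|^2\le24\nu_i/q$.

Since $q\ge\beta$, inequality (10) also gives $\nu_i\le2\hat\nu_i$, except with probability $e^{-g/8}$. Outside these $N(n+1)$ events,

$$|\hat e_{ij}-e_{ij}|\le t_i:=(48\hat\nu_i/q)^{1/2}\qquad\text{for all }i,j.$$

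Thresholding at $t_i$ then makes $\Delta_i$ vanish outside the support of $e_i$, and every entry of $e_i-\Delta_i$ has modulus at most $2t_i$. Thus

$$\|e_i-\Delta_i\|^2\le4\sigma t_i^2\le\alpha\hat\nu_i,$$

and the new state is sound. ∎

**Lemma 5.4.** *Let $\gamma_r(A)\ge\gamma>0$. Suppose we have a sound state, a set $J$ with $|J|=r$, and a known bound $b\ge\sum_{k\notin J}\|e_k\|$. From $m_{\rm RIP}$ fresh snapshots, all $x_i$ with $i\in J$ can be estimated to accuracy $O((\tau+b)/\gamma)$ with probability at least $1-\eta/2$. In the noiseless model with $b=0$, the estimates are exact.*

*Proof.* Write $m_1=m_{\rm RIP}$, and let $B_i'$ consist of the fresh rows of $B_i$. Apply $A_J^\dagger$, which has norm at most $1/\gamma$, to the residual snapshots. For each $i\in J$, this produces a vector $B_i'e_i+\xi_i$.

With probability at least $1-\eta/4$, all $m_1^{-1/2}B_k'$ have $\delta_{2\sigma}\le1/2$. The blocks outside $J$ then contribute at most $2\sqrt{m_1}\,b/\gamma$ to $\|\xi_i\|$. The noise contributes at most $2\sqrt{m_1}\,\tau/\gamma$ for every $i$, except with probability $Ne^{-m_1/2}\le\eta/4$.

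For a matrix with $\delta_{2\sigma}\le1/2$, quadratically constrained $\ell_1$-minimization recovers every $\sigma$-sparse vector with error at most a constant times the given bound on the measurement error [4, Theorem 6.12]. Apply this to $m_1^{-1/2}B_i'$, using the bound $2(\tau+b)/\gamma$, or the bound zero in the exact case. ∎

### 5.4 Proofs of the main results

**Proof of Theorem 2.1.** Run SHRINK in detection mode with

$$h=\varepsilon/12,\qquad\omega=\alpha\tau^2/h\le14\tau^2/\varepsilon,\qquad D=(1+\varepsilon/2)s .$$

Since $(1-h)(1-3h)\ge1-\varepsilon/3\ge(1+\varepsilon/2)^{-1}$, Proposition 5.2 applies with $S'=S$ and $\eta'=\eta/2$. Take $m_0=\lceil2\beta h^{-2}\log(2sT/\eta)\rceil$. Together with Lemma 5.3, this shows that the routine returns in a sound state after at most $T$ batches, with probability at least $1-\eta$. Moreover,

$$T\lesssim\varepsilon^{-2}L\log^2\frac{NL}{\varepsilon\eta},\qquad m_0\lesssim\beta\varepsilon^{-2}\log\frac{NL}{\varepsilon\eta},$$

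so (2) provides enough snapshots.

On return, $d\le D$ and $\|x_i\|^2a_i^*Qa_i\le\omega\lambda_i\le\omega$. This proves (a).

For (b), let $J$ consist of the $r$ indices with the largest $v_i$. For $k\notin J$, Lemma 5.1(4) gives

$$\|x_k\|^2\le v_k\le\min_{i\in J}v_i\le\frac{\omega r}{\gamma^2(r-D)}\le\frac{4\omega}{\varepsilon\gamma^2}<\Big(\frac{8\tau}{\varepsilon\gamma}\Big)^2.\qquad∎$$

**Proof of Corollary 2.2.** Theorem 2.1, with failure probability $\eta/2$, gives $J\supseteq S$. Apply Lemma 5.4 with $b=0$. ∎

**Proof of Theorem 2.5.** (a) Let $K=1+\lfloor\log_2s\rfloor$, and set

$$s_j=\lfloor s/2^j\rfloor,\qquad\tau_j^2=(3s/\gamma^2)^j\tau^2 .$$

For $j=0,\dots,K-1$, call SHRINK in decoding mode, keeping the state between calls, with

$$h=\frac18,\qquad\alpha=\frac1{8\chi},\qquad\omega=\frac{\tau_j^2}{\chi},\qquad D=\frac{s_j}{4\chi}.$$

Since $\chi\le N$, we have $\omega\ge\tau^2/N$ and $D\ge1/(4N)$.

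We claim that, if the earlier calls returned in sound states, then before call $j$ there is $S'\subseteq S$ with

$$|S'|\le s_j,\qquad\tau^2+\sum_{k\in S\setminus S'}v_k\le\tau_j^2.\tag{11}$$

For $j=0$, take $S'=S$. Condition (11) implies the hypotheses of Proposition 5.2 for call $j$.

Suppose that call $j$ returns in a sound state. Let $J$ be any set of $s_{j+1}+1$ blocks. Then $s_j/2<|J|\le s$, so

$$\operatorname{rk}_\gamma(A_J)-d\ge\frac{|J|}{\chi}-\frac{s_j}{4\chi}\ge\frac{|J|}{2\chi}.$$

Lemma 5.1(4) gives $\min_{i\in J}v_i\le2\tau_j^2/\gamma^2$. Hence at most $s_{j+1}$ of the $v_i$ exceed $2\tau_j^2/\gamma^2$. Let the new $S'$ consist of the active blocks among these. Since $\gamma\le1$,

$$\tau^2+2s\tau_j^2/\gamma^2\le\tau_{j+1}^2,$$

which proves (11) for $j+1$.

As $s_K=0$, the final state satisfies $\|x-\hat x\|^2\le\sum_{k\in S}v_k\le\tau_K^2$. This is the asserted error bound, and the support inclusion is part of soundness.

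It remains to count snapshots. Use $\eta'=\eta/(2K)$ in each call, so that $T\lesssim L\Lambda^2$. Choose an odd $g\lesssim\Lambda$ with $KTN(n+1)e^{-g/8}\le\eta/2$. By Proposition 5.2 and Lemma 5.3, with probability at least $1-\eta$ every call returns in a sound state within $T$ batches. The total number of snapshots is at most $KTgq\lesssim\sigma\chi L\Lambda^4$.

(b) Make one call in decoding mode with

$$h=\tfrac18,\qquad\alpha=\tfrac14\min(1,r/s),\qquad\omega=8\alpha\tau^2,\qquad D=r/2 .$$

Proposition 5.2 applies with $S'=S$. As in (a), the call returns in a sound state with probability at least $1-\eta/2$, after $O(\sigma(1+s/r)L\Lambda^3)$ snapshots.

Let $J$ index the $r$ largest $v_i$. By Lemma 5.1(4), every $k\notin J$ has $\|e_k\|^2\le2\omega/\gamma^2\le4\tau^2/\gamma^2$. Lemma 5.4 with $b=2s\tau/\gamma$ finishes the proof. ∎

**Proof of Proposition 2.3.** Consider the matrix before scaling, and put $k=M-r+1$. Then $k\ge\varepsilon r$ and $k/M\ge\varepsilon/2$.

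Fix one column and condition on $r-1$ others. Its distance from their span is at least the norm of its projection onto a $k$-dimensional subspace orthogonal to them. Bound the Gaussian density of this projection by its maximum. For $t\le1/2$, the distance is then below $t\rho\sqrt{k/M}$ with probability at most $(2t)^k$.

Choose $2t=(\eta/2)N^{-1/\varepsilon}$. There are at most $N^r$ choices of columns, so with probability at least $1-\eta/2$ none of these events occurs. The smallest singular value of a matrix with $r$ columns is at least $r^{-1/2}$ times the least distance of a column from the span of the others. Thus $\gamma_r\ge t\rho\sqrt{\varepsilon/(2r)}$ before scaling.

By Markov's inequality, all columns have norm at most $1+\sqrt{2N/\eta}$ with probability at least $1-\eta/2$. Divide by this number and take logarithms. ∎

**Proof of Proposition 2.4.** Let $J$ attain the load, and fix $\sigma$ coordinates in each block of $J$. For $x$ supported there, let $U$ be the matrix with rows $(B_ix_i)^T$, $i\in J$. Then $\|H(x)\|=\|A_JU\|_F$.

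Let $P$ project onto the right singular vectors of $A_J$ with singular value at least $\gamma$. The condition $PU=0$ imposes at most $m\operatorname{rk}_\gamma(A_J)<\sigma|J|$ linear equations on $\sigma|J|$ unknowns, so it has a solution $x\ne0$. For this solution, $\|A_JU\|_F\le\gamma\|U\|_F$. If the remaining singular values vanish, then $A_JU=0$. ∎
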